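\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tT}{\tilde{\Theta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\title{A noisy comparator can erase the quantum speedup\\ for checking sortedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy comparator orders two values correctly when they differ by more than $1$, and answers arbitrarily otherwise. Quek, Canonne and Rebentrost showed that quantum minimum finding tolerates such a comparator at the price of a factor $\sqrt{1+\Delta}$, where $\Delta$ bounds the density of the values. For a comparator fixed in advance, that factor is now known to be unnecessary. We ask whether other quantum speedups are equally robust, and show that they are not. Checking that a linked list of $N$ numbered items is sorted takes $\Theta(\sqrt N)$ quantum queries with an exact comparator. With a noisy one it takes $\tT(\min\{\sqrt{N(1+\Delta)},N^{4/7}\})$, for every constant error tolerance $t\ge2$. If an unsorted list is promised to be out of order in $k\ge N^{3/4}$ places, the quantum complexity rises from $\Theta(\sqrt{N/k})$ to $\Omega(N/k)$, which a classical algorithm matches up to logarithmic factors. The speedup thus disappears although the oracle is a fixed unitary. Both statements are cases of one bound that is tight, up to logarithmic factors, in all of $N,\Delta,t$ and $k$.
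\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Consider a comparator that is reliable only on values more than $1$ apart. Quek, Canonne and Rebentrost \cite{QCR} showed that a quantum computer can use it to find an element within $2$ of the minimum with $\tO(\sqrt{N(1+\Delta)})$ queries, provided that each of the $N$ values is close to at most $2\Delta$ others. If the answers are fixed in advance they form a tournament, and any king of that tournament is within $2$ of the minimum. The king-finding algorithm of Mande, Paraashar and Saurabh \cite{MPS} therefore solves the problem with $\tO(\sqrt N)$ queries for every $\Delta$, nearly matching the noiseless algorithm of D\"urr and H{\o}yer \cite{DH}.

This suggests that limited resolution is harmless to quantum search once a small error is allowed in the answer. Is that so? Or is there a task for which the factor $\sqrt{1+\Delta}$ is really needed, or for which the speedup is lost altogether?

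We answer this for another elementary use of Grover search with a comparator: checking that a list is sorted. With an exact comparator one searches for two neighbours in the wrong order. With a noisy comparator that test fails, because a long descent can be made of steps too small to see. This is the intransitivity of indifference studied by Luce \cite{Luce}. To expose such a descent, one must compare items some distance apart. In an array this is cheap. In a linked list the second item must be reached by following links, which a quantum computer cannot accelerate, or found by a collision search. We show that the best balance of these two methods is optimal.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $[X,Y]=XY-YX$ for operators $X,Y$. Logarithms are binary, and $\tO$ and $\tT$ hide factors polylogarithmic in $N$. Unless a parameter is declared constant, implied constants are absolute.

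\subsection{Problem statement and results}

The input is a doubly linked list of $N$ items with hidden real values. Given the name of an item, one query returns its \emph{record}: its position in the list and the names of its two neighbours. Given two names, one query returns the comparator's answer. An \emph{array} additionally lets one ask which item is at a given position.

Let $y_i$ be the value at position $i$. A \emph{$t$-inversion} is a pair of positions $i<j$ with $y_i>y_j+t$. A list with none is sorted with error $t$ in the sense of \cite{AFHN}. The \emph{span} of the inversion is $\{i,\dots,j\}$, and inversions are \emph{disjoint} if their spans are.

\begin{problem}[Robust sortedness checking]\label{prob}
Let $t\ge2$ and $1\le k\le N/2$. With probability at least $2/3$, accept if $y_{i+1}>y_i+1$ for all $i<N$, and reject if the list has $k$ disjoint $t$-inversions.
\end{problem}

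The case $k=1$ is plain verification, and large $k$ is the property-testing version. With an exact comparator the span of every inversion contains two neighbours in the wrong order, so the quantum complexity is $\Theta(\sqrt{N/k})$. Our main result gives the complexity with a noisy comparator.

\begin{theorem}\label{thm:main}
Suppose that each value is within $1$ of at most $2\Delta$ others, and let
\[
\ell=\min\left\{1+\Delta,\ \frac{N}{tk},\ \Big(\frac{Nk}{t}\Big)^{1/7}\right\}.
\]
The quantum query complexity of Problem~\ref{prob} is
\[
\tT\left(\sqrt{\frac Nk\Big(1+\frac{\ell}{t}\Big)}\right).
\]
The lower bound hides no logarithms, and holds however large the gaps in the sorted case are.
\end{theorem}

\begin{corollary}\label{cor}
Let $t\ge2$ be a constant.
\begin{enumerate}
\item For $k=1$ the quantum complexity is $\tT(\min\{\sqrt{N(1+\Delta)},\,N^{4/7}\})$.
\item For $k\ge N^{3/4}$ and $\Delta\ge N/k$, every quantum algorithm needs $\Omega(N/k)$ queries, while a classical algorithm needs only $O\big(\frac Nk\log^3\frac Nk\big)$.
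\end{enumerate}
\end{corollary}

The quantum bounds follow by substitution, and the classical one is Lemma~\ref{lem:easy}. A larger tolerance helps only slowly. For $k=1$ and unrestricted $\Delta$, the complexity returns to $\tO(\sqrt N)$ only when $t$ reaches about $N^{1/8}$. Table~\ref{tab} shows that the noise costs little for classical algorithms, and little for quantum algorithms on arrays.

\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c}
\hline
Comparator & Input & Randomized & Quantum\\
\hline\hline
exact & array or list & $\Theta(N/k)$ & $\Theta(\sqrt{N/k})$\\
noisy & array & $\tT(N/k)$ & $\tT(\sqrt{N/k})$\\
noisy & list, $k\le N^{3/4}$ & $\tT(N/k)$ & $\tT(N^{4/7}/k^{3/7})$\\
noisy & list, $k\ge N^{3/4}$ & $\tT(N/k)$ & $\tT(N/k)$\\
\hline
\end{tabular}
\caption{Query complexity of Problem~\ref{prob} for constant $t$ and unrestricted $\Delta$.}
\label{tab}
\end{table}

The lower bound also applies when records do not contain positions. So does the upper bound whenever $\ell$ equals one of its first two terms, and so does Corollary~\ref{cor}(2).

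\subsection{Related work}

\emph{Noisy comparators.} Ajtai, Feldman, Hassidim and Nelson \cite{AFHN} showed that this noise has a polynomial cost for deterministic selection and sorting. With randomization and a fixed comparator, error $2$ is attainable at essentially the noiseless cost \cite{AFJOS}. The quantum results \cite{QCR,MPS} point the same way, as do results on minimum finding from approximate numerical values \cite{GJW,Bae}. We know of no earlier problem for which a fixed noisy comparator was shown to raise the quantum complexity polynomially at every constant tolerance.

\emph{Faulty search.} Grover's speedup survives coherent bounded error \cite{HMW}. It is destroyed by faults that decohere the query \cite{RS,RosNoisy}. Our loss involves no decoherence and is caused entirely by intransitivity: with a transitive noisy comparator, searching over neighbours would still work.

\emph{Techniques.} The array test in Lemma~\ref{lem:array} is the standard two-hop construction from monotonicity testing \cite{EKKRV,BGJRW}. Our quantum walks follow \cite{Amb,MNRS}. The lower bound is a hybrid argument \cite{BBBV} that has to capture both pointer chasing and the hardness of finding collisions \cite{AS}. Discarding the part of the state that knows two members of a collision is an idea from Belovs' adversary for element distinctness \cite{Bel} and Zhandry's compressed oracles \cite{Zha}. See \cite{RosPerm,MMW} for related methods on permutations. We implement it with Jucys--Murphy elements \cite{Juc,Mur}, and handle the links by averaging over random cuts.

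\subsection{Organization}

Section~\ref{sec:prelim} gives the model and the subroutines. Section~\ref{sec:window} treats descents that can be found by following links. Section~\ref{sec:walk} treats the remaining ones and proves the upper bound. Section~\ref{sec:lower} proves the lower bound and can be read independently of Sections~\ref{sec:window} and~\ref{sec:walk}.

\section{Sortedness checking with a noisy comparator}\label{sec:prelim}

Items have names $u\in[N]$ and distinct real values $x_u$.

\begin{defn}[Noisy comparator]
A noisy comparator declares, for each unordered pair of items, one of the two to be smaller. The answer is correct if $|x_u-x_v|>1$. All answers are fixed before the algorithm starts.
\end{defn}

\begin{assm}[Fudge zones \cite{QCR}]\label{assm}
The fudge zone $\{v\ne u:|x_u-x_v|\le1\}$ of each item $u$ has size at most $2\Delta$. The choice $\Delta=N$ imposes no restriction.
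\end{assm}

Records and comparisons are accessed through the usual unitaries, which XOR the answer into a register. We count queries of both kinds. The \emph{distance} between two items is the difference of their positions.

\begin{defn}[Conflict]
A conflict is a pair of items of which the comparator declares the later one to be smaller.
\end{defn}

A list that must be accepted has no conflict, and a conflict can be verified with $O(1)$ queries. Our algorithms reject only after verifying one. Below, ``finds a conflict'' means with probability at least $2/3$. We use two standard tools.

\begin{lemma}[Amplitude amplification \cite{BBHT,BHMT}]\label{lem:aa}
Suppose that a procedure makes $c\ge1$ queries and has a recognizable success event of unknown probability $\pi$. For every $R\ge1$, there is a procedure with $O(Rc)$ queries and success probability $\Omega(\min\{1,R^2\pi\})$. Conditioned on success, the two procedures have the same output distribution.
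\end{lemma}

\begin{lemma}[Quantum walk \cite{Amb,MNRS}]\label{lem:walk}
Let $S$ be a tuple of $r$ independent uniform items. Suppose that a procedure, given $S$ and its records, makes $c$ queries and outputs a conflict with probability at least $\varepsilon\ge N^{-O(1)}$ on average over $S$. Then a conflict can be found with $\tO(r+(\sqrt r+c)/\sqrt\varepsilon)$ queries.
\end{lemma}

\begin{proof}
The chain that resamples one random entry of $S$ is reversible, has gap $1/r$, and costs $O(1)$ queries per step. By \cite{MNRS}, one can reflect about the uniform superposition of tuples with their records, to error $\eta$, using $O(\sqrt r\log(1/\eta))$ queries. Prepare this superposition once. Then amplify the procedure for $O(1/\sqrt\varepsilon)$ rounds using that reflection, with $\eta$ a small multiple of $\sqrt\varepsilon$.
\end{proof}

Items whose names and order are already known are easy to test.

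\begin{lemma}[Array test]\label{lem:array}
Given $r$ items in list order, one can name $O(r\log(2r))$ pairs of them such that, if two of the items form a $2$-inversion, one of the named pairs is a conflict.
\end{lemma}

\begin{proof}
Pair the middle item with all the others, and recurse on both sides. If $u$ precedes $v$, then either $(u,v)$ is named, or $(u,z)$ and $(z,v)$ are named for some $z$ between them. If no named pair is a conflict, it follows that $x_u\le x_v+2$.
\end{proof}

The tolerance $2$ is the natural threshold. For $t<2$, choose $t/2<a<1$, give two items the values $a$ and $-a$, and put all other values near $0$. The comparator can then agree with the list on all but one of the $\binom N2$ pairs, so even an array needs $\Omega(N)$ quantum queries.

\section{Searching in windows}\label{sec:window}

\subsection{Staircases}

An inversion that cannot be seen between neighbours has the following structure.

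\begin{lemma}[Staircase]\label{lem:stair}
Let $(i,j)$ be a $t$-inversion whose span contains no conflict between neighbours, and let $m=\lfloor t\rfloor$. Then the span contains disjoint nonempty intervals $I_1,\dots,I_m$, in this order, called \emph{steps}, such that
\begin{enumerate}
\item the values in $I_s$ lie in $[y_i-s,\,y_i-s+1)$, and hence $|I_s|\le2\Delta+1$;
\item the positions immediately before and after $I_s$ form a conflict.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_s$ be the first position after $i$ with value below $y_i-s$. It exists and is at most $j$. Let $a_s\ge i$ be the last position before $b_s$ with value at least $y_i-s+1$. The two values differ by more than $1$, so $(a_s,b_s)$ is a conflict, and by assumption its positions are not neighbours. Let $I_s$ consist of the positions strictly between them. Its values lie in the stated range, so different steps are disjoint. They occur in order because $b_s$ is nondecreasing in $s$.
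\end{proof}

\subsection{Guarantees for window search}

\begin{algorithm}[H]
\caption{\textsc{Window}$(h)$}
\begin{algorithmic}
\State Pick a uniformly random item.
\State Follow the links to read all items within distance $h$ of it.
\State Run Grover search for a conflict among the $O(h^2)$ pairs of these items.
\end{algorithmic}
\end{algorithm}

One run makes $O(h)$ queries and does not use the positions in the records.

\begin{lemma}[Short intervals]\label{lem:window}
Suppose that there are at least $g$ disjoint nonempty intervals of size at most $H\le 4N$, each containing a conflict once it is extended by one position at both ends. Then a conflict can be found with $\tO(\sqrt{NH/g})$ queries.
\end{lemma}

\begin{proof}
For some power of two $h<2H$, at least $g/\log(4H)$ of the intervals have size in $(h/2,h]$. They cover at least a fraction $\pi_h=gh/(2N\log(4H))$ of the list. From any item in one of them, \textsc{Window}$(h)$ reads a conflict and finds it with constant probability. Amplification costs $O(h/\sqrt{\pi_h})=\tO(\sqrt{Nh/g})$. Do this for every power of two $h<2H$ with $\pi_h\le1$.
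\end{proof}

The same argument gives the baseline bounds in Table~\ref{tab}.

\begin{lemma}[Classical algorithms and arrays]\label{lem:easy}
For every $\Delta$, Problem~\ref{prob} can be solved with $O\big(\frac Nk\log^3\frac Nk\big)$ classical queries. On an array it can be solved with $\tO(\sqrt{N/k})$ quantum queries.
\end{lemma}

\begin{proof}
At least $g=k/2$ of the spans have size at most $H=2N/k$. Define $\pi_h$ as above, but examine a window with Lemma~\ref{lem:array}. Classically, use $O(1/\pi_h)$ windows, at cost $O(h\log(2h))$ each, for each of the $O(\log(N/k))$ values of $h$. In an array the window need not be read. Grover search over its named pairs costs $\tO(\sqrt h)$, and amplification gives $\tO(\sqrt{h/\pi_h})=\tO(\sqrt{N/k})$.
\end{proof}

\section{Robust quantum sortedness checking}\label{sec:walk}

Long descents are expensive to traverse, but random items often land in them. We first treat descents with many high and many low items.

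\begin{lemma}[Many inverted pairs]\label{lem:pairs}
Let $U_1,V_1,\dots,U_g,V_g$ be disjoint sets of $\beta N$ items each, and suppose that every pair in each $U_c\times V_c$ is a $2$-inversion. Then a conflict can be found with $\tO((g\beta^2)^{-1/3})$ queries.
\end{lemma}

\begin{proof}
Put $\gamma=g\beta^2\le1$ and $r=2\lceil\gamma^{-1/3}\rceil$. Given $S$, order its distinct items by position and run Grover search over the pairs of Lemma~\ref{lem:array}. This costs $\tO(\sqrt r)$.

Let $Y$ count the index pairs $a\le r/2<b$ with $(S_a,S_b)\in\bigcup_cU_c\times V_c$. Its mean is $\mu=r^2\gamma/4=\Theta(\gamma^{1/3})$. Two index pairs that share exactly one index both count with probability $g\beta^3$. Hence $\E Y^2\le\mu(1+\mu+r\beta)=O(\mu)$, where we used $\beta\le\sqrt\gamma$. Thus $\Pr[Y\ge1]=\Omega(\gamma^{1/3})$, and Lemma~\ref{lem:walk} gives the claim.
\end{proof}

When $t$ is close to $2$, the top and bottom of a long descent may be single items. We then store random pivots, use positions to sample an item near a pivot, and only afterwards follow links. For a scale $L$, call an entry of $S$ \emph{isolated} if every other entry is at distance more than $4L$ from it.

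\begin{algorithm}[H]
\caption{\textsc{PivotProbe}$(S,L,\lambda)$, for a tuple $S$ of $r$ items with their records}
\begin{algorithmic}
\State Let $Z$ be the set of positions within distance $2L$ of an isolated entry of $S$.
\State Add arbitrary positions to $Z$ until it has size $z=\min\{N,5rL\}$.
\State By amplitude amplification, sample a uniform item $u$ whose position lies in $Z$.
\If{$u$ is within distance $2L$ of an isolated entry $v$ (which is then unique)}
\State Read the items within distance $\lambda$ of $u$, and test each for a conflict with $v$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Long inversions]\label{lem:long}
Let $\lambda$ be an integer with $5\le\lambda\le N/k$. Suppose that there are at least $k/2$ disjoint $2$-inversions $(i,j)$ with $j-i>\lambda$. Then a conflict can be found with $\tO(N/\lambda^3+\sqrt{N\lambda/k})$ queries.
\end{lemma}

\begin{proof}
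We try every power of two $L$ with $\lambda<L<2N$. For one of them, at least $k'=\lceil k/(2\log(2N))\rceil$ of the inversions have $L/2<j-i\le L$.

Every value in the span of such an inversion is below $y_i-1$ or above $y_j+1$. One of the two endpoints therefore conflicts with more than $L/4$ items of the span. This gives a set $P$ of exactly $\lceil k'L/4\rceil$ items, each in conflict with an item within distance $L$ of it.

Let $r=\lceil N/(L\lambda^2)\rceil$ and $\mu=r|P|/N$, and let $Y$ count the isolated entries of $S$ that lie in $P$. Conditioned on its position, an entry fails to be isolated with probability at most $9L(r-1)/N\le9/\lambda^2<1/2$. So $\E Y\ge\mu/2$, while $\E Y^2\le\mu+\mu^2$. By the Paley--Zygmund inequality, with probability at least $\mu/(16(1+\mu))$,
\begin{equation}\label{eq:Y}
Y\ge\max\{1,\mu/4\}\ge(1+\mu)/5.
\end{equation}

Since $z\ge N/\lambda^2$, one run of \textsc{PivotProbe} costs $O(\lambda)$ and samples $u$ with constant probability. An isolated entry $v\in P$ gives at least $\lambda$ successful choices of $u$, namely those within distance $\lambda$ of the item with which $v$ conflicts. These choices are within $2L$ of $v$, so they are distinct for different $v$. A run thus succeeds with probability $\Omega(Y\lambda/z)$. Under \eqref{eq:Y}, Lemma~\ref{lem:aa} raises this to a constant with
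\[
c=O\Big(\lambda+\sqrt{z\lambda/(1+\mu)}\Big)
\]
queries. Apply Lemma~\ref{lem:walk} with $\varepsilon=\Omega(\mu/(1+\mu))$. As $r\le z$ and $\lambda\le z$, the total is $\tO(r+\lambda+\sqrt{z\lambda/\mu})$. Finally, $r\le1+N/\lambda^3$, $\lambda\le\sqrt{N\lambda/k}$ and $z/\mu\le20N/k'$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Problem~\ref{prob} can be solved with $\tO\big(\sqrt{N/k}+\sqrt{N\ell/(tk)}\big)$ quantum queries.
\end{theorem}

\begin{proof}
We list cases, each with a subroutine whose parameters depend only on $N,\Delta,t,k$. The algorithm runs the subroutines relevant to these parameters, each within its stated budget, and rejects if one finds a conflict. Suppose that the list has $k$ disjoint $t$-inversions, and let $m=\lfloor t\rfloor$.

If at least $k/2$ spans contain a conflict between neighbours, Lemma~\ref{lem:window} with $H=2$ costs $\tO(\sqrt{N/k})$. Otherwise at least $k/2$ spans contain staircases, with at least $km/2$ disjoint steps in total.

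\emph{Case 1: $\ell=\min\{1+\Delta,N/(tk)\}$.} At least $km/4$ steps have size at most $\min\{2\Delta+1,4N/(km)\}=O(\ell)$. Apply Lemma~\ref{lem:window}.

In the remaining cases $\ell=(Nk/t)^{1/7}\le N/(tk)$, which forces $\ell\ge1$. Put $\lambda=\lceil\ell\rceil\le2\ell$.

\emph{Case 2: $t\ge8$.} Call a step long if its size exceeds $\lambda$, and call a staircase long if more than half of its steps are. If at least $k/4$ staircases are not long, apply Lemma~\ref{lem:window} with $g=km/8$ and $H=\lambda$.

Otherwise at least $k/4$ staircases are long. In one with $n>m/2\ge4$ long steps, take the first $\lfloor(n-2)/2\rfloor$ and the last $\lfloor(n-2)/2\rfloor$ of them. Each group has more than $m/10$ steps. Step indices in different groups differ by at least $3$, so by Lemma~\ref{lem:stair} every pair of items across the groups is a $2$-inversion. Lemma~\ref{lem:pairs} applies with $g=\lceil k/4\rceil$ and $\beta N=\lceil m\lambda/10\rceil$. Since $\ell^7=Nk/t$, its cost is
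\[
\tO\left(\Big(\frac{N^2}{kt^2\ell^2}\Big)^{1/3}\right)=\tO\left(\sqrt{\frac{N\ell}{tk}}\right).
\]

\emph{Case 3: $t<8$.} Here $\lambda\le N/k$, and $\lambda\ge5$ unless $N$ is bounded. If at least half of the inversions have $j-i\le\lambda$, apply Lemma~\ref{lem:window} to their spans. Otherwise apply Lemma~\ref{lem:long}. Since $\lambda^7\ge Nk/8$, both cost $\tO(\sqrt{N\lambda/k})$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

The term $\sqrt{N/k}$ comes from unstructured search. Take a known list with gaps larger than $t$, form $\lfloor N/2\rfloor$ disjoint pairs of neighbours, and exchange the values in either none or $k$ of these pairs. Only the comparisons within the exchanged pairs change. Distinguishing the two cases takes $\Omega(\sqrt{N/k})$ quantum queries \cite{BBBV,BBHT} and $\Omega(N/k)$ classical ones, even with an exact comparator.

The other term comes from the following theorem.

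\begin{theorem}[Hidden staircases]\label{thm:lower}
Let $m=\lceil2t\rceil+1$. Let $D\ge1$ be an integer with $3D\le2\Delta$, and put $w=(m+2)D+1$. Let $B$ be even, with $4k\le B\le N/w$. Then every quantum algorithm for Problem~\ref{prob} makes
\[
\Omega\left(\min\Big\{D\sqrt{B/k},\ (B^2/k)^{1/3}\Big\}\right)
\]
queries.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorems~\ref{thm:upper} and~\ref{thm:lower}]
It remains to prove the lower bound $\Omega(\sqrt{N\ell/(tk)})$ for $\ell\ge100$. Take $D=\lfloor\ell/100\rfloor$ and $B=2\lfloor N/(2w)\rfloor$. Then $3D\le2\Delta$ and $w\le5tD\le N/(20k)$, so $B\ge4k$ and $B=\Theta(N/(tD))$. Since $D^7\le Nk/t$, we have $Bk=\Omega(D^6)$. This is equivalent to $(B^2/k)^{1/3}=\Omega(D\sqrt{B/k})$. Finally, $D\sqrt{B/k}=\Theta(\sqrt{N\ell/(tk)})$.
\end{proof}

\subsection{The hard instances}

The list consists of $B$ \emph{blocks} of $w$ positions, followed by any leftover items in a fixed order. Name the items in the blocks $(u,i)\in[B]\times[w]$. A \emph{layout} is a tuple $\sigma=(\sigma_1,\dots,\sigma_w)$ of permutations of $[B]$, with $\sigma_1$ and $\sigma_w$ the identity. It places item $(u,i)$ at \emph{offset} $i$ of block $\sigma_i(u)$. Let $\Sigma$ be the set of layouts. Divide the first $w-1$ offsets into \emph{zones}
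\[
K_s=\{sD+1,\dots,(s+1)D\},\qquad 0\le s\le m+1.
\]

In the \emph{sorted instance} $\sigma$, the values increase along the list with arbitrarily large gaps.

An \emph{unsorted instance} $(\sigma,\cP)$ also has a set $\cP\subseteq\{B/2+1,\dots,B\}$ of $k$ special blocks. In block $p\in\cP$, for $1\le s\le m$, the items of zone $K_s$ have distinct values in
\[
[\,c_p-2s/3,\ c_p-2s/3+0.1\,].
\]
Choose the constants $c_p$ and all remaining values so that every pair of items not within one of these $k$ staircases is in increasing order with a large gap.

Within a staircase, two values are within $1$ exactly when their zones are equal or adjacent. Fudge zones therefore have fewer than $3D$ items. Let the comparator follow the list order on all close pairs. Then the conflicts are exactly the pairs in one special block whose zones $K_s,K_{s'}$ satisfy $1\le s$ and $s+2\le s'\le m$. Each staircase drops by at least $2(m-1)/3-0.1>t$, so the instance must be rejected.

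A record or a comparison can be simulated by $O(1)$ queries of the following three kinds, so it suffices to bound the number $T$ of these.
\begin{itemize}
\item A \emph{block query} on $(u,i)$ returns $\sigma_i(u)$.
\item A \emph{link query} on $(u,i,i')$, with $|i-i'|=1$, returns $\sigma_{i'}^{-1}(\sigma_i(u))$.
\item A \emph{conflict query} on two items returns whether they form a conflict.
\end{itemize}
In the analysis we also use \emph{inverse queries}, which return $\sigma_i^{-1}(b)$ on $(b,i)$. The algorithm cannot make them. A link query is the product of a block query into a clean ancilla, an inverse query, and a second block query that clears the ancilla.

Defer all measurements, and keep $\sigma$ in uniform superposition in an extra register $\mathbb C^\Sigma$. Let $O$ be the resulting query unitary for sorted instances, and let $\Psi_\tau$ be the joint state before query $\tau+1$, with final state $\Psi_T$. Define $O^\cP$ and $\Psi^\cP_\tau$ likewise for unsorted instances. The two unitaries differ only on conflict queries, where $O$ is the identity. We take $\cP$ uniformly at random and write
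\[
\|\Phi\|_*=\big(\E_\cP\|\Phi\|^2\big)^{1/2}.
\]
For a correct algorithm the acceptance probabilities differ by at least $1/3$, so
\begin{equation}\label{eq:goal}
\|\Psi_T^\cP-\Psi_T\|_*\ge1/6.
\end{equation}

\subsection{A filter on the state}

We cut the blocks into segments in such a way that every conflict joins two different segments. We then build an operator that, informally, keeps the part of the state that knows at most one segment of each special block. The filtered state will stay close to both runs of the algorithm.

Choose independent uniform \emph{cuts} $\kappa_s\in K_s$ for $0\le s\le m+1$. They define the \emph{segments}
\[
J_s=\{\kappa_{s-1}+1,\dots,\kappa_s\},\qquad 1\le s\le m+1.
\]
Offsets $1$ and $w$ belong to no segment. Since $K_s\subseteq J_s\cup J_{s+1}$ for $1\le s\le m$, the offsets of a conflict always lie in two different segments.

Fix the cuts. For a permutation $\rho$ of $[B]$, let $\rho_s$ be the unitary on $\mathbb C^\Sigma$ that replaces $\sigma_i$ by $\rho\circ\sigma_i$ for all $i\in J_s$. For $B/2<p\le B$ put
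\[
E_{p,s}=\frac1p\sum_{q\le p}(p\;q)_s,\qquad G_{p,s}=E_{p,s}^2,
\]
where $(p\;q)$ is a transposition and $(p\;p)$ is the identity. Thus $E_{p,s}$ exchanges segment $s$ of block $p$ with that of a random block.

The $E_{p,s}$ are Hermitian contractions, so $0\le G_{p,s}\le1$. They all commute. For different $s$ they act on different offsets. For equal $s$ and $p'<p$, the sum defining $E_{p,s}$ is invariant under conjugation by permutations of $[p']$. Define
\[
M_p=\prod_sG_{p,s}+\sum_s(1-G_{p,s})\prod_{s'\ne s}G_{p,s'},
\qquad M=\prod_{p\in\cP}M_p,\qquad \bar M=\E_\kappa M.
\]
On a joint eigenspace, $M_p$ is the probability that at most one of several independent events occurs, where event $s$ has probability $1-G_{p,s}$. Hence $0\le M_p,M\le1$. The operator $\bar M$ fixes $\Psi_0$ and commutes with the algorithm's input-independent unitaries.

Every operator just defined acts only on $\mathbb C^\Sigma$, and a query does not change its own argument. We may therefore prove bounds for one fixed query argument and add the squared norms over all arguments. For a fixed item $(u,i)$, let $F_b$ project onto the layouts with $\sigma_i(u)=b$. If $i\in J_s$, then $\rho_sF_b=F_{\rho(b)}\rho_s$. Otherwise $\rho_s$ commutes with $F_b$.

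The first lemma bounds how much the sorted run can know. Put
\[
\cL=\sum_{p\in\cP}\sum_s(1-G_{p,s}).
\]

\begin{lemma}[Few segments are known]\label{lem:infl}
For all cuts, $\E_\cP\langle\Psi_\tau,\cL\Psi_\tau\rangle\le48k\tau/B$.
\end{lemma}

\begin{proof}
Let $\mathcal I=\sum_s\sum_{1\le q<p\le B}(1-(p\;q)_s)$. We have $1-G_{p,s}\le2(1-E_{p,s})$. Each $p>B/2$ lies in $\cP$ with probability $2k/B$. Hence $\E_\cP\cL\le(8k/B^2)\,\mathcal I$, and it suffices to show $\langle\Psi_\tau,\mathcal I\Psi_\tau\rangle\le6B\tau$.

This quantity starts at $0$ and is changed only by queries. Consider a block query at an offset in $J_s$, applied to a vector $\Phi$. It commutes with the terms for other segments. It also commutes with $(p\;q)_s$ on the kernel of $F_p+F_q$, and both operators commute with $F_p+F_q$. So it changes $\langle\Phi,\mathcal I\Phi\rangle$ by at most
\[
\sum_{q<p}2\|(F_p+F_q)\Phi\|^2\le2B\|\Phi\|^2.
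\]
An inverse query on $(b,i)$ commutes with all terms except at most $B-1$ transpositions that move $b$, so it obeys the same bound. Block and inverse queries outside the segments change nothing. A link query consists of three such operations, and a conflict query acts trivially.
\end{proof}

\subsection{The effect of one query}

\begin{lemma}[Block and inverse queries]\label{lem:basic}
Fix the cuts.
\begin{enumerate}
\item If $V$ is a block query, then for every $\cP$ and $\Phi$,
\[
\|[V,M]\Phi\|^2\le\frac{100}{B}\min\big\{\langle\Phi,\cL\Phi\rangle,\ k\|\Phi\|^2\big\}.
\]
\item If $V$ is an inverse query and $\Phi$ does not depend on $\cP$, then $\|[V,M]\Phi\|_*=O(\sqrt{k/B})\,\|\Phi\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the queried offset lie in $J_s$, since otherwise the commutator vanishes. Write $M_p=A_p+A'_pG_{p,s}$, where
\[
A_p=\prod_{s'\ne s}G_{p,s'},\qquad
A'_p=\sum_{s'\ne s}(1-G_{p,s'})\prod_{s''\ne s,s'}G_{p,s''}.
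\]
These are positive operators with $A_p+A'_p\le1$ and $\sum_{p\in\cP}A'_p\le\cL$. Expanding the product gives
\[
M=\sum_{\cR\subseteq\cP}W_\cR\,G_\cR,\qquad
W_\cR=\prod_{p\in\cR}A'_p\prod_{p\in\cP\setminus\cR}A_p,\qquad
G_\cR=\prod_{p\in\cR}G_{p,s}.
\]
The joint eigenspaces of the $G_{p,s'}$ with $s'\ne s$ are invariant under $V$ and every $G_\cR$. On such a space the $W_\cR$ are nonnegative numbers, with $\sum_\cR W_\cR\le1$ and $\sum_\cR|\cR|W_\cR\le\sum_{p\in\cP}A'_p$. For $\Phi$ in that space, Cauchy--Schwarz gives
\begin{equation}\label{eq:mix}
\|[V,M]\Phi\|^2\le\sum_\cR W_\cR\,\|[V,G_\cR]\|^2\,\|\Phi\|^2.
\end{equation}

Now $G_\cR=\E\rho_s$, where $\rho$ is a product of $2|\cR|$ independent transpositions $(p\;q)$, two for each $p\in\cR$, with $q$ uniform in $[p]$. By commutativity, the law of $\rho$ does not depend on the order of the factors. We need two bounds:
\begin{align}
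\Pr[\rho(b)=b']&\le2/B&&\text{if $b\in\cR$ or $b'\in\cR$},\label{eq:in}\\
\Pr[\rho(b)\ne b]&\le4|\cR|/B&&\text{if $b\notin\cR$}.\label{eq:out}
\end{align}
For \eqref{eq:in}, apply a factor $(b\;q)$ first or a factor $(b'\;q)$ last. Given the other factors, at most one value of $q$ works. For \eqref{eq:out}, the block $b$ moves only if one of the $q$'s equals $b$.

\emph{Part 1.} Let $\Gamma$ be the $B\times B$ matrix with zero diagonal and $\Gamma_{b'b}=\Pr[\rho(b)=b']$ for $b'\ne b$. On the range of $F_b$, the query $V$ XORs $b$ into the answer register. So $[V,\rho_s]F_b$ vanishes if $\rho(b)=b$, and in general it maps into the range of $F_{\rho(b)}$. It follows that $\|F_{b'}[V,G_\cR]F_b\|\le2\Gamma_{b'b}$, and hence $\|[V,G_\cR]\|\le2\|\Gamma\|$.

By \eqref{eq:in}, the entries of $\Gamma$ with row or column in $\cR$ have Frobenius norm at most $\sqrt{8|\cR|/B}$. By \eqref{eq:out}, the remaining submatrix has all row and column sums at most $4|\cR|/B$, which bounds its norm. Since $|\cR|\le B/4$, we get $\|\Gamma\|\le5\sqrt{|\cR|/B}$. Substituting in \eqref{eq:mix} and adding over the eigenspaces gives
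\[
\|[V,M]\Phi\|^2\le\frac{100}B\Big\langle\Phi,\sum_{p\in\cP}A'_p\,\Phi\Big\rangle,
\]
which implies both bounds.

\emph{Part 2.} An inverse query on $(b,i)$ commutes with $\rho_s$ whenever $\rho(b)=b$. If $b\notin\cP$, then \eqref{eq:out} and \eqref{eq:mix} give $\|[V,M]\|\le8k/B$. The event $b\in\cP$ has probability at most $2k/B$, and on it we use $\|[V,M]\|\le2$.
\end{proof}

The next lemma is where the length of the steps matters. A given link is cut with probability at most $1/D$, and this factor multiplies the amplitude of the error.

\begin{lemma}[Link queries]\label{lem:link}
If $V$ is a link query and $\Phi$ depends on neither $\cP$ nor the cuts, then
\[
\|[V,\bar M]\Phi\|_*=O\big(\sqrt{k/B}\,/D\big)\,\|\Phi\|.
\]
\end{lemma}

\begin{proof}
Let the link join offsets $i$ and $i+1$, in either direction. If $i$ is not a cut, then each $\rho_s$ multiplies both or neither of $\sigma_i$ and $\sigma_{i+1}$. This leaves $\sigma_{i+1}^{-1}\sigma_i$ unchanged, so $[V,M]=0$.

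If $i$ is a cut, write $V=V_3V_2V_1$ as a block, an inverse and a block query. Then
\[
[V,M]=[V_3,M]V_2V_1+V_3[V_2,M]V_1+V_3V_2[V_1,M].
\]
The vector $V_1\Phi$ does not depend on $\cP$, so Lemma~\ref{lem:basic} gives $\|[V,M]\Phi\|_*=O(\sqrt{k/B})\|\Phi\|$. Offset $i$ is a cut with probability at most $1/D$. Average over the cuts and use the triangle inequality for $\|\cdot\|_*$.
\end{proof}

\begin{lemma}[Conflict queries]\label{lem:conf}
Fix the cuts. If $\Phi$ does not depend on $\cP$, then
\[
\|(O^\cP-O)M\Phi\|_*=O(\sqrt k/B)\,\|\Phi\|.
\]
\end{lemma}

\begin{proof}
Fix the two queried items, with projectors $F_b$ and $F'_b$. We may assume that their offsets allow a conflict, so they lie in different segments $J_s$ and $J_{s'}$. The oracles differ only if both items are in the same special block. Thus
\begin{equation}\label{eq:conf}
\|(O^\cP-O)M\Phi\|^2\le4\sum_{p\in\cP}\|F_pF'_pM_p\Xi_p\|^2,
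\qquad\text{where }\ \Xi_p=\prod_{p'\in\cP\setminus\{p\}}M_{p'}\,\Phi.
\end{equation}

We have $F_pE_{p,s}=\frac1p\sum_{q\le p}(p\;q)_sF_q$, and the $F_q$ are mutually orthogonal. By Cauchy--Schwarz, $\|F_pG_{p,s}\|\le p^{-1/2}\le\sqrt{2/B}$. The same bound holds for $F'_pG_{p,s'}$.

The multilinear polynomial defining $M_p$ vanishes when two of its variables are zero. Hence
\[
M_p=G_{p,s}C_1+G_{p,s'}C_1+G_{p,s}G_{p,s'}C_2,
\]
where $C_1,C_2$ involve only the other segments, $\|C_1\|\le1$ and $\|C_2\|\le2$. Each projector commutes with the operators of segments other than its own, so
\[
\|F_pF'_pM_p\Xi_p\|\le\sqrt{2/B}\,\big(\|F'_p\Xi_p\|+\|F_p\Xi_p\|\big)+4\|\Phi\|/B.
\]
Choose $p$ uniformly from $\cP$ and condition on $\cP\setminus\{p\}$. Then $\Xi_p$ is a fixed vector of norm at most $\|\Phi\|$, and $p$ is uniform among more than $B/4$ blocks. So $\|F_p\Xi_p\|^2$ and $\|F'_p\Xi_p\|^2$ have mean at most $4\|\Phi\|^2/B$. The sum of the $k$ terms in \eqref{eq:conf} therefore has mean $O(k/B^2)\|\Phi\|^2$.
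\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We compare both runs with the filtered state $\bar M\Psi_\tau$. If $U$ is the algorithm's unitary after query $\tau+1$, then
\[
\Psi^\cP_{\tau+1}-\bar M\Psi_{\tau+1}
=UO^\cP\big(\Psi^\cP_\tau-\bar M\Psi_\tau\big)
+U[O,\bar M]\Psi_\tau+U(O^\cP-O)\bar M\Psi_\tau.
\]
The same identity holds for the sorted run, with $O$ in place of $O^\cP$ and no last term. Both differences vanish at $\tau=0$. Therefore
\begin{equation}\label{eq:tel}
\|\Psi^\cP_T-\Psi_T\|_*\le\sum_{\tau<T}
\Big(2\,\|[O,\bar M]\Psi_\tau\|_*+\|(O^\cP-O)\bar M\Psi_\tau\|_*\Big).
\end{equation}

The state $\Psi_\tau$ depends on neither $\cP$ nor the cuts. Split it by the kind of query. By Lemmas~\ref{lem:infl} and~\ref{lem:basic}, block queries contribute $O(\sqrt{kT}/B)$ to each summand. By Lemma~\ref{lem:conf}, conflict queries contribute $O(\sqrt k/B)$. These two bounds hold for all cuts, and hence for their average. By Lemma~\ref{lem:link}, link queries contribute $O(\sqrt{k/B}/D)$. Combining \eqref{eq:goal} and \eqref{eq:tel},
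\[
\frac16\le O\left(\frac{T^{3/2}\sqrt k}{B}+\frac TD\sqrt{\frac kB}\right).
\]
So $T=\Omega((B^2/k)^{1/3})$ or $T=\Omega(D\sqrt{B/k})$.
\end{proof}

\section{Discussion and conclusion}

The robustness of quantum minimum finding does not extend to quantum search with a comparator in general. For sortedness checking at constant tolerance, the overhead $\sqrt{1+\Delta}$ that appears in \cite{QCR} is necessary until $\Delta$ reaches $\min\{N/k,(Nk)^{1/7}\}$. Beyond that point either a quantum walk limits the loss, or the whole speedup is already gone.

The separation does not depend on having a second oracle for the records. Each bit of a record can be stored as the order of two dedicated items, whose values are far from each other and from all others. This gives a promise problem on $O(N\log N)$ items with the comparator as its only oracle, and changes the bounds by logarithmic factors.

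Two questions remain. Our quantum walks use the positions stored in the records. Without them, we have not determined the complexity when $\ell=(Nk/t)^{1/7}$, and it may be larger. Also, the complete loss of speedup occurs here at complexities up to $N^{1/4}$. We do not know whether some problem needs only $\tO(\sqrt N)$ exact quantum comparisons but $N^{1-o(1)}$ noisy ones at every constant tolerance.

\begin{thebibliography}{99}\small

\bibitem{AS} S.~Aaronson and Y.~Shi. Quantum lower bounds for the collision and the element distinctness problems. \emph{J. ACM} 51(4), 2004.

\bibitem{AFJOS} J.~Acharya, M.~Falahatgar, A.~Jafarpour, A.~Orlitsky and A.~T. Suresh. Maximum selection and sorting with adversarial comparators and an application to density estimation. arXiv:1606.02786, 2016.

\bibitem{AFHN} M.~Ajtai, V.~Feldman, A.~Hassidim and J.~Nelson. Sorting and selection with imprecise comparisons. arXiv:1501.02911, 2015.

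\bibitem{Amb} A.~Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM J. Comput.} 37(1), 2007.

\bibitem{Bae} E.~Bae. Query-optimal quantum minimum finding from numerical estimators. arXiv:2611.26606, 2026.

\bibitem{Bel} A.~Belovs. Adversary lower bound for element distinctness. arXiv:1204.5074, 2012.

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26(5), 1997.

\bibitem{BGJRW} A.~Bhattacharyya, E.~Grigorescu, K.~Jung, S.~Raskhodnikova and D.~P. Woodruff. Transitive-closure spanners. \emph{SIAM J. Comput.} 41(6), 2012.

\bibitem{BBHT} M.~Boyer, G.~Brassard, P.~H{\o}yer and A.~Tapp. Tight bounds on quantum searching. \emph{Fortschr. Phys.} 46, 1998.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.

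\bibitem{DH} C.~D\"urr and P.~H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

\bibitem{EKKRV} F.~Erg\"un, S.~Kannan, R.~Kumar, R.~Rubinfeld and M.~Viswanathan. Spot-checkers. \emph{J. Comput. Syst. Sci.} 60(3), 2000.

\bibitem{GJW} M.~Gao, Z.~Ji and Q.~Wang. Quantum approximate $k$-minimum finding. \emph{ESA}, 2025.

\bibitem{HMW} P.~H{\o}yer, M.~Mosca and R.~de~Wolf. Quantum search on bounded-error inputs. \emph{ICALP}, 2003.

\bibitem{Juc} A.-A.~A. Jucys. Symmetric polynomials and the center of the symmetric group ring. \emph{Rep. Math. Phys.} 5(1), 1974.

\bibitem{Luce} R.~D. Luce. Semiorders and a theory of utility discrimination. \emph{Econometrica} 24(2), 1956.

\bibitem{MNRS} F.~Magniez, A.~Nayak, J.~Roland and M.~Santha. Search via quantum walk. \emph{SIAM J. Comput.} 40(1), 2011.

\bibitem{MMW} C.~Majenz, G.~Malavolta and M.~Walter. Permutation superposition oracles for quantum query lower bounds. \emph{STOC}, 2025.

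\bibitem{MPS} N.~S. Mande, M.~Paraashar and N.~Saurabh. Randomized and quantum query complexities of finding a king in a tournament. arXiv:2308.02472, 2023.

\bibitem{Mur} G.~E. Murphy. A new construction of Young's seminormal representation of the symmetric groups. \emph{J. Algebra} 69(2), 1981.

\bibitem{QCR} Y.~Quek, C.~Canonne and P.~Rebentrost. Robust quantum minimum finding with an application to hypothesis selection. arXiv:2003.11777, 2020.

\bibitem{RS} O.~Regev and L.~Schiff. Impossibility of a quantum speed-up with a faulty oracle. \emph{ICALP}, 2008.

\bibitem{RosPerm} A.~Rosmanis. Tight bounds for inverting permutations via compressed oracle arguments. arXiv:2103.08975, 2021.

\bibitem{RosNoisy} A.~Rosmanis. Quantum search with noisy oracle. arXiv:2309.14944, 2023.

\bibitem{Zha} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.

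\end{thebibliography}

\end{document}
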